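# N^{-1/2} or N^{-3/2}: Optimal Estimation of a Constant Treatment Effect Given the Local Limit of a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized experiment with a constant treatment effect, the usual estimators have errors of order $N^{-1/2}$, as if the units had been sampled independently. We show that randomization inference can be far more accurate. Magnify the fixed control outcomes by $N$ and view them from a randomly chosen unit. Assume that this picture has a limit law $Q$ and that its local counts have bounded moments. We prove a dichotomy for the worst-case error over populations with limit $Q$, whose range may be required to grow arbitrarily slowly. If $Q$ is also a limit of Poisson samples, no estimator improves on $N^{-1/2}$. For every other $Q$ the optimal rate is $N^{-3/2}$, and the optimal constant is determined by the (possibly infinite) Fisher information of $Q$ under translation. One estimator and one confidence set attain this bound without knowing $Q$. The confidence set has guaranteed coverage for every finite population and every $N$.

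**Keywords:** Causal inference, efficiency bound, Fisher information, Hodges–Lehmann estimator, point process, randomization inference.

## 1 Introduction

Randomization inference, which goes back to Fisher (1935), treats the potential outcomes as fixed numbers and uses only the randomness of the assignment. When the treatment effect is a constant $\tau$, every test statistic yields an exact confidence set for $\tau$. It is natural to ask how short such a set can be.

Ghosh, Deb, Karmakar and Sen (2022) developed a framework for comparing estimators in this setting. Under a condition on the differences between control outcomes at scale $N^{-1/2}$, they proved that the rank-based estimator of Rosenbaum (1993) is asymptotically normal at rate $N^{-1/2}$. For populations drawn from a density, they recovered the Hodges–Lehmann efficiency bound $0.864$ relative to the difference in means. These results agree with the theory for independent samples, and similar agreement is well known for the difference in means (Ding, Li and Miratrix, 2017). But Ghosh et al. also observed that Le Cam's theory does not apply to a fixed population. Their comparison therefore leaves open what the best procedure can achieve.

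We show that the best procedure can be more accurate by a factor of order $N$. Here is the heuristic. Subtract a hypothesized effect $\tau_0$ from the treated responses and sort the results. If $\tau_0$ is slightly too small, every gap leading from a control unit to a treated unit is stretched by $\tau-\tau_0$, and every gap leading the other way is shortened. There are order $N$ gaps of each kind, each of size about $1/N$. An error of order $N^{-3/2}$ should therefore be visible.

For an independent sample from a smooth density this argument fails. The gaps are then locally exponential, and the neighbours that cross each other exactly restore the gap distribution. A fixed population need not have this property. Our main result is that local resemblance to an independent sample is the only obstruction, and that it is a real one.

### 1.1 Summary of our contributions

We assume complete randomization and an exactly constant effect. Our asymptotic results also assume that the population has a *local limit* $Q$ at scale $1/N$, with bounded moments for local counts (Assumption 1). We say that $Q$ is of *sampling type* if it is a limit of Poisson samples from arbitrary intensity measures (Definition 1).

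1. If $Q$ is not of sampling type, our exact confidence set has diameter at most
$$\Big\{2z_{\alpha/2}\big/\sqrt{\lambda(1-\lambda)J(Q)}+o_P(1)\Big\}N^{-3/2}.$$
Here $\lambda$ is the treated fraction and $J(Q)\in(0,\infty]$ is the Fisher information of $Q$ under translation (Theorem 3.3). The main step is an inverse theorem (Theorem 3.2): if a wrong effect survives our first test, then $Q$ is of sampling type.
2. No procedure improves this rate or constant for all populations with limit $Q$ (Theorem 4.2).
3. If $Q$ is of sampling type, no procedure improves on $N^{-1/2}$ for all populations with limit $Q$, even when their range is required to grow arbitrarily slowly (Theorem 4.1).

For independent samples, adaptive estimation of a shift goes back to Stein (1956) and Beran (1974), and Athey et al. (2023) bring it to experiments. Faster rates are known for irregular densities; see Compton and Valiant (2025) and Wang and Gao (2026) for recent adaptive results. Our rate has a different source. It occurs for the quantiles of a normal distribution, whereas limits of Poisson samples are of sampling type however irregular the intensity. Design-based minimax theory for the average effect (Sudijono, Dobriban and Tchetgen Tchetgen, 2026) does not assume a constant effect. We know of no earlier result giving the $N^{-3/2}$ rate or the dichotomy.

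Several ingredients come from elsewhere. The inverse theorem is inspired by the characterization of Cox processes through thinning (Mecke, 1968) and through invariance under independent displacements (Liggett, 1978). The variational form of Fisher information is due to Huber (1964). Fitting a score in this way is score matching (Cox, 1985; Hyvärinen, 2005), which Baddeley and Dereudre (2013) used for Gibbs processes. The quantity $J(Q)$ is a relative of the specific Fisher information of Erbar et al. (2023).

Section 2 introduces local limits, Section 3 constructs the procedure, and Section 4 gives the lower bounds. All proofs are in Appendices A–C.

## 2 Local limits of finite populations

There are $N$ units with fixed control outcomes $b=b_N\in\mathbb R^N$. The assignment $Z$ is uniform over the vectors in $\{0,1\}^N$ with $m$ ones, where $0<m<N$. We observe $Z$ and $Y=b+\tau Z$. The effect $\tau$ may depend on $N$. Put $\lambda_N=m/N$ and $\kappa_N=\lambda_N(1-\lambda_N)$. In all asymptotic statements $\lambda_N\to\lambda\in(0,1)$, and $\kappa=\lambda(1-\lambda)$.

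We work with the magnified population $x=Nb$ and the magnified adjusted responses
$$y=y(\tau_0):=N(Y-\tau_0Z)=x+sZ,\qquad s:=N(\tau-\tau_0).\tag{2.1}$$

Let $\Gamma$ be the space of locally finite point configurations on $\mathbb R$, with multiple points allowed and with the vague topology. For $\xi\in\Gamma$, write $\xi(A)$ for the number of points in $A$, write $\xi+t$ for the translate by $t$, and set $\langle\xi,f\rangle=\sum_{p\in\xi}f(p)$. For $y\in\mathbb R^N$, the configuration seen from unit $i$ is
$$\xi_i(y):=\{y_j-y_i:j\ne i\}.$$
Let $Q_y$ be the law of $\xi_i(y)$ for a uniformly chosen $i$. We write $Q_n\Rightarrow Q$ if $Q_n\to Q$ weakly and $\sup_n\mathbb E_{Q_n}\xi([-1,1])^p<\infty$ for every integer $p\ge1$.

**Assumption 1.** $Q_{Nb_N}\Rightarrow Q$ for some law $Q$ on $\Gamma$, called the *local limit*.

**Remark 2.1** (On Assumption 1). The moment condition plays the role of a bounded density. It excludes large blocks of ties but does not restrict the tails of the outcomes. It also implies tightness (Lemma C.1), so under it local limits always exist along subsequences.

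Let $\nu$ be a finite nonzero measure on $\mathbb R$ with bounded support and total mass $|\nu|$. Let $\Pi$ be a Poisson process with intensity $\nu$, and let $X\sim\nu/|\nu|$ be independent of $\Pi$. Denote the law of $\Pi-X$ by $R_\nu$. This is the view from a typical unit in an independent sample of Poisson size.

**Definition 1** (Sampling type). A law $Q$ is of *sampling type* if $R_{\nu_k}\Rightarrow Q$ for some sequence of such measures $\nu_k$.

The following criterion is convenient in examples (see Appendix B.1 for a proof).

**Proposition 2.1** (Underdispersion). *A local limit $Q$ is not of sampling type if $\operatorname{Var}_Q\xi(A)<\mathbb E_Q\xi(A)$ for some bounded interval $A$.*

Let $\mathcal C$ be the linear span of the functions $\varphi_f(\xi)=e^{-\langle\xi,f\rangle}$ with $0\le f\in C_c^\infty(\mathbb R)$. Define $D\psi(\xi)=\frac{d}{dt}\psi(\xi-t)|_{t=0}$, so that $D\varphi_f=\langle\xi,f'\rangle\varphi_f$. This derivative moves the viewing unit and keeps its neighbours fixed.

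**Definition 2** (Local Fisher information). For a local limit $Q$,
$$J(Q):=\sup_{\psi\in\mathcal C}\big\{2\,\mathbb E_QD\psi-\mathbb E_Q\psi^2\big\}\in[0,\infty].$$

**Example 1** (Sampled populations). Let $f$ be a bounded, continuous, positive density with distribution function $F$, and let $B\sim F$. An independent sample from $f$ looks locally like a Poisson process with random constant intensity $f(B)$. This law is of sampling type: take $\nu_k(dp)=f(p/k)1\{|p|\le k^2\}\,dp$.

**Example 2** (Quantile populations). For the same $F$, let $b_i=F^{-1}(i/(N+1))$. The local limit is the law of $(\mathbb Z\setminus\{0\})/f(B)$. A short interval contains at most one point, so Proposition 2.1 applies. Small translates of $Q$ are singular to $Q$, so $J(Q)=\infty$ by Lemma C.5.

The number of outcomes in $[b_i,b_i+h/\sqrt N)$ is $N\{F(b_i+h/\sqrt N)-F(b_i)\}+O(1)$. Hence Theorem 2.2 of Ghosh et al. (2022) applies, and Rosenbaum's estimator has a nondegenerate limit at rate $N^{-1/2}$. Our estimator has error $o_P(N^{-3/2})$.

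**Example 3** (Gamma gaps). Let $x_1,x_2,\dots$ be partial sums of independent gamma variables with mean one, shape $r>2$ and density $g$. By the ergodic theorem, almost every realization has as its local limit the two-sided renewal process with the origin removed. The variance-to-mean ratio of counts in long intervals tends to $1/r$, so Proposition 2.1 applies.

Let $G_-$ and $G_+$ be the two gaps adjacent to the origin. Then $D=\partial_{G_-}-\partial_{G_+}$, and integration by parts gives $\mathbb ED\psi=\mathbb E\beta\psi$ with $\beta=(g'/g)(G_+)-(g'/g)(G_-)$. Since $\mathcal C$ is dense in $L^2(Q)$,
$$J(Q)=\mathbb E\beta^2=\frac{2r^2}{r-2}.$$

## 3 Inference at rate $N^{-3/2}$

Fix a countable set $\mathcal F$ of nonnegative $C_c^\infty$ functions such that every nonnegative $C_c^\infty$ function is a $C^1$ limit of members of $\mathcal F$ supported in a common compact set. List $\mathcal F$ as $f_1=0,f_2,f_3,\dots$. By inserting zeros, arrange that $f_a$ is supported in $[-a,a]$ and that $|f_a|,|f_a'|,|f_a''|\le a$. Put $\varphi_a=\varphi_{f_a}$ and $d=\lceil\log N\rceil$.

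We use two statistics. The first locates $\tau$ to within $N^{-4/3}$, and the second is efficient in that neighbourhood.

### 3.1 A screening statistic

For continuous, compactly supported $u$ with $0\le u<1$, and for $t\in\mathbb R^k$, define
$$G_Q(u):=\mathbb E_Q\prod_{p\in\xi}(1-u(p)),\qquad u_t(p):=\frac1k\sum_{l=1}^ku(p+t_l),\qquad g_y(u,t):=G_{Q_y}(u_t).$$
Call $(u,t)$ a *probe* if $u\in\{f_1,\dots,f_d\}$, $\|u\|_\infty\le\kappa_N$, and $t\in\mathbb R^k$ for some $k\le d$. Let $\pi_1=\lambda_N$ and $\pi_0=1-\lambda_N$. For a probe and $e\in\{0,1\}^k$, set
$$A_e(z,y;u,t):=\frac1{N\pi_0}\sum_{i=1}^N(1-z_i)\prod_{j\ne i}\Big\{1-\frac1k\sum_{l=1}^k\frac{1\{z_j=e_l\}}{\pi_{e_l}}\,u(y_j-y_i+t_l)\Big\}.$$
Every factor lies in $[0,1]$. For fixed $y$ and independent Bernoulli$(\lambda_N)$ labels $z_j$, the mean of $A_e$ is $g_y(u,t)$ for every $e$. The screening statistic is
$$S(z,y):=\sup_{\text{probes}}\ \max_e\,|A_e(z,y;u,t)-g_y(u,t)|.$$

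In $A_e$ the viewing unit is a control, and the $l$th copy of $u$ sees only arm $e_l$. Therefore
$$A_e(z,x+sz;u,t)=A_e(z,x;u,t+se).\tag{3.1}$$
So a wrong effect passes the screen only if moving one copy of $u$ by $s$ barely changes $g_x$. With $\mathbf e_1=(1,0,\dots,0)$, we measure the sensitivity to such moves by
$$\Delta(y):=\inf_{|r|\ge N^{-1/3}}\ \sup_{\text{probes}}|g_y(u,t+r\mathbf e_1)-g_y(u,t)|.$$

### 3.2 The confidence set and the estimator

For $a,a'\le d$, let $\mu_a(y)=\mathbb E_{Q_y}D\varphi_a$ and $\Sigma_{aa'}(y)=\mathbb E_{Q_y}\varphi_a\varphi_{a'}$. Put $\theta(y)=\{\Sigma(y)+d^{-1}I\}^{-1}\mu(y)$ and
$$\hat J(y):=\theta(y)^\top\mu(y)=\max_{\theta\in\mathbb R^d}\big\{2\theta^\top\mu(y)-\theta^\top\Sigma(y)\theta-|\theta|^2/d\big\}.\tag{3.2}$$
The score statistic is
$$T(z,y):=\sum_{i=1}^N(z_i-\lambda_N)\psi_i(y),\qquad\psi_i(y):=\sum_{a\le d}\theta_a(y)\varphi_a(\xi_i(y)).$$
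Let $W(z,y)=\sum_i(z_i-\lambda_N)\operatorname{rank}_i(y)$ be the centred Wilcoxon statistic. Define $U=|T|$ if $\Delta(y)\ge N^{-3/8}$, and $U=|W|$ otherwise.

For any statistic $V$, let $p_V(z,y)=\mathbb P\{V(Z',y)\ge V(z,y)\}$, where $Z'$ is a fresh assignment. Fix $\alpha\in(0,1)$ and put $\alpha_N=\alpha(1-1/N)$. Our confidence set is
$$C_N:=\{\tau_0:\ p_S(Z,y(\tau_0))>\alpha/N\ \text{ and }\ p_U(Z,y(\tau_0))>\alpha_N\}.$$
Rosenbaum's exact set at level $\alpha_N$ is $C_N^R:=\{\tau_0:p_{|W|}(Z,y(\tau_0))>\alpha_N\}$.

For point estimation, define
$$\mathcal P:=\{\tau_0:S(Z,y(\tau_0))<N^{-2/5}\}.$$
This set is open, because $S$ is Lipschitz in $y$. Let $\tau^*$ be its first element in a fixed enumeration of the rationals, and set
$$\hat\tau:=\tau^*+\frac{T(Z,y(\tau^*))}{N^2\kappa_N\hat J(y(\tau^*))}.$$
If $\mathcal P$ is empty or the denominator vanishes, let $\hat\tau$ be Rosenbaum's estimator.

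### 3.3 Validity and accuracy

The first result gives coverage and shows that the classical guarantee is retained (see Appendix B.2 for a proof).

**Theorem 3.1** (Validity). *For every $N$, $m$, $b$ and $\tau$, we have $\mathbb P(\tau\in C_N)\ge1-\alpha$. Under Assumption 1, with probability tending to one, either $\operatorname{diam}C_N\le2N^{-4/3}$ or $C_N\subseteq C_N^R$.*

The next theorem is the central step (see Appendix B.3 for a proof).

**Theorem 3.2** (Inverse theorem). *Suppose that Assumption 1 holds and $Q$ is not of sampling type. Then $\liminf_NN^{1/3}\Delta(x)>0$ and $J(Q)>0$.*

The idea is that if one copy of $u$ can be moved at no cost, then all $k$ copies can be moved apart. Each point then contributes only $O(1/k)$ to the product defining $g_x$. The product becomes an exponential, as it is for a Poisson sample.

We can now state the main result (see Appendix B.4 for a proof). Here $\Phi$ is the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

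**Theorem 3.3** (The $N^{-3/2}$ rate). *Suppose that Assumption 1 holds and $Q$ is not of sampling type. Then*
$$N^{3/2}\operatorname{diam}C_N\le\frac{2z_{\alpha/2}}{\sqrt{\kappa J(Q)}}+o_P(1),$$
*and, for every $c>0$,*
$$\liminf_{N\to\infty}\mathbb P\big(N^{3/2}|\hat\tau-\tau|\le c\big)\ge2\Phi\big(c\sqrt{\kappa J(Q)}\big)-1.$$
*If $J(Q)=\infty$, both the diameter and the error are $o_P(N^{-3/2})$.*

For instance, take Example 3 with $r=3$ and equal arms. The 95% set has diameter at most $\{1.85+o_P(1)\}N^{-3/2}$.

## 4 Efficiency bounds

In this section $\tilde\tau_N$ is any sequence of measurable estimators, possibly tailored to $Q$. The sequence $B_N\to\infty$ may grow arbitrarily slowly. The two theorems are proved in Appendices B.5 and B.6.

**Theorem 4.1** (Sampling type forces the classical rate). *Let $Q$ be of sampling type. There are populations $b_N\in[-B_N,B_N]^N$ with local limit $Q$, and effects $\tau_N\to0$, for which $\sqrt N|\tilde\tau_N-\tau_N|\to\infty$ in probability.*

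The difference in means has error $O_P(B_N/\sqrt N)$ on all such populations. So the exponent $1/2$ is exact.

**Theorem 4.2** (The information bound). *Let $Q$ be any local limit and let $c>0$. There are populations $b_N\in[-B_N,B_N]^N$ with local limit $Q$, and effects $\tau_N\to0$, for which*
$$\limsup_{N\to\infty}\mathbb P\big(N^{3/2}|\tilde\tau_N-\tau_N|\le c\big)\le2\Phi\big(c\sqrt{\kappa J(Q)}\big)-1.$$
*Moreover, for any $c_N\to0$ there are such populations and effects with $\mathbb P(N^{3/2}|\tilde\tau_N-\tau_N|\le c_N)\to0$, even if $J(Q)=\infty$.*

Applying these theorems to the midpoint of a confidence interval gives the following.

**Corollary 4.1** (Shortest valid intervals). *Let $\tilde C_N$ be intervals with coverage at least $1-\alpha$ for every population and effect, and let $Q$ be a local limit.*

*(a) If $Q$ is of sampling type, then along some sequence with limit $Q$ we have $\liminf_N\mathbb P(\sqrt N\operatorname{diam}\tilde C_N\ge c)\ge1-\alpha$ for every $c$.*

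*(b) Otherwise, suppose that $\mathbb P(N^{3/2}\operatorname{diam}\tilde C_N\le\ell)\to1$ for all effects and all population sequences with limit $Q$. Then $\ell\ge2z_{\alpha/2}/\sqrt{\kappa J(Q)}$. The convex hull of $C_N$ has this property for every $\ell$ above that bound.*

## 5 Discussion

Under a constant effect, the standard estimators behave alike in the finite population and superpopulation frameworks. Optimal procedures do not. Given the local limit, the minimax exponent is either $1/2$ or $3/2$, and it is $1/2$ exactly when independent sampling can reproduce that limit.

The results have three limitations. First, the fast rate uses outcome differences at scale $1/N$. It should not be expected under coarse rounding or appreciable effect heterogeneity. Second, the lower bounds are worst-case statements over populations with a given limit, and particular populations may allow more. Third, our thresholds were chosen to simplify the proofs, and the screen is expensive to compute. We make no claim about its power at practical sample sizes.

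It would be useful to have a practical version based on consecutive gaps. It would also be interesting to study populations that depart from independent sampling only at a scale much larger than $1/N$, where intermediate rates may appear.

## A Main technical tools

We use the following standard facts.

**(F1)** (Kallenberg, 2017, Chapters 2 and 4.) A finite measure on $\Gamma$ is determined by the integrals of $e^{-\langle\xi,f\rangle}$ for $0\le f\in C_c$. By approximation, $f\in\mathcal F$ suffices. Hence $\mathcal C$ determines finite signed measures and is dense in $L^2(Q)$. A family of laws on $\Gamma$ is tight if $\xi([-R,R])$ is tight for every $R$.

**(F2)** (McDiarmid, 1989.) If changing one of $N$ independent variables changes $V$ by at most $c$, then $\mathbb P(|V-\mathbb EV|\ge t)\le2\exp\{-2t^2/(Nc^2)\}$. Complete randomization is independent Bernoulli$(\lambda_N)$ assignment conditioned on an event of probability at least $1/(N+1)$. So the bound holds for $V(Z)$, centred at its Bernoulli mean, with an extra factor $N+1$.

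**(F3)** (Hájek, 1960.) For fixed numbers $v_i$, the sum $\sum_i(Z_i-\lambda_N)v_i$ has mean zero and variance $\kappa_N\frac N{N-1}\sum_i(v_i-\bar v)^2$. After standardization it is asymptotically normal if $\max_i(v_i-\bar v)^2/\sum_i(v_i-\bar v)^2\to0$.

**(F4)** The squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products and is not increased by Markov kernels. Total variation is at most $H$. For a density $h$ with $\sqrt h\in C_c^1$, we have $H^2(h,h(\cdot-t))\le I(h)t^2/4$, where $I(h)=4\|(\sqrt h)'\|_2^2$.

**(F5)** (van der Vaart, 1998, Theorem 7.2; van der Vaart and Wellner, 1996, Theorem 3.11.5.) Independent sampling from a family that is differentiable in quadratic mean is locally asymptotically normal. If experiments $(P_{N,\gamma})_{\gamma\in\mathbb R}$ are locally asymptotically normal with information $\mathcal I>0$, then for any estimators $\hat\gamma_N$ and any $c>0$,
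$$\sup_{\text{finite }E\subset\mathbb R}\ \liminf_N\ \max_{\gamma\in E}P_{N,\gamma}(|\hat\gamma_N-\gamma|>c)\ge2-2\Phi(c\sqrt{\mathcal I}).$$

## B Proofs of the main results

### B.1 Proof of Proposition 2.1

The Poisson generating functional gives
$$G_{R_\nu}(u)=\mathbb E\exp\Big\{-\int u(p-X)\,\nu(dp)\Big\}.\tag{B.1}$$
Suppose that $Q$ is of sampling type, and fix $0\le u\in C_c$. Cauchy–Schwarz and weak convergence give $G_Q(qu)^2\le G_Q(2qu)$ for small $q>0$.

Counts have all moments under $Q$, by Lemma C.1. Hence $G_Q(qu)=1-qa_1+q^2a_2/2+O(q^3)$, where $a_1=\mathbb E\langle\xi,u\rangle$ and $a_2=\mathbb E\{\langle\xi,u\rangle^2-\langle\xi,u^2\rangle\}$. Comparing the terms in $q^2$ gives $a_2\ge a_1^2$, that is, $\operatorname{Var}\langle\xi,u\rangle\ge\mathbb E\langle\xi,u^2\rangle$. Now let $u\to1_A$ pointwise and boundedly, with supports in a fixed compact set. ∎

### B.2 Proof of Theorem 3.1

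At $\tau_0=\tau$ the vector $y=x$ is nonrandom, so both p-values are valid. Non-coverage has probability at most $\alpha/N+\alpha_N=\alpha$.

For the second claim, take $N$ large and apply Lemma C.3 on the event $\{\tau\in\mathcal P\}$. If $\Delta(x)\ge N^{-3/8}/2$, every $\tau_0\in C_N$ has $|s|<N^{-1/3}$. Then $\operatorname{diam}C_N\le2N^{-4/3}$. Otherwise, every $\tau_0\in C_N$ has $\Delta(y)<N^{-3/8}$. Then $U=|W|$ at that $y$, and $\tau_0\in C_N^R$. ∎

### B.3 Proof of Theorem 3.2

Let $\mathcal F_\kappa=\{u\in\mathcal F:\|u\|_\infty<\kappa\}$.

*Step 1: a sufficient condition for sampling type.* Suppose that along a subsequence there are numbers $r_N$ with $|r_N|\ge1$ such that
$$g_x(u,r_Nn)-g_x(u,0)\to0\quad\text{for all }u\in\mathcal F_\kappa,\ k\ge1,\ n\in\mathbb Z^k.\tag{B.2}$$
We show that $Q$ is then of sampling type. Put
$$\nu_{N,k}=\frac1k\sum_{l=1}^k\sum_{j=1}^N\delta_{x_j+lr_N},\qquad t(l_0)=\big((l-l_0)r_N\big)_{l\le k}.$$
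By (B.1),
$$G_{R_{\nu_{N,k}}}(u)=\frac1{Nk}\sum_{i=1}^N\sum_{l_0=1}^k\exp\Big\{-\sum_{j=1}^Nu_{t(l_0)}(x_j-x_i)\Big\}.$$
The coordinates of $t(l_0)$ are at least one apart. So $u_{t(l_0)}\le\varepsilon:=C_u/k$, where $C_u$ depends only on $u$. Removing the term $j=i$ changes each exponential by at most $\varepsilon$.

If $v_j\in[0,\varepsilon]$ have sum $v$ and $\varepsilon\le1/2$, then $e^{-(1+\varepsilon)v}\le\prod_j(1-v_j)\le e^{-v}$. These two bounds differ by at most $\varepsilon$. Thus, for large $k$,
$$\Big|G_{R_{\nu_{N,k}}}(u)-\frac1k\sum_{l_0=1}^kg_x(u,t(l_0))\Big|\le\frac{2C_u}k.$$
By (B.2) and Assumption 1, each $g_x(u,t(l_0))$ tends to $G_Q(u)$. A diagonal choice $\nu_k=\nu_{N_k,k}$ therefore gives $G_{R_{\nu_k}}(u)\to G_Q(u)$ for all $u\in\mathcal F_\kappa$.

Under $R_{\nu_{N,k}}$, given $X=x_i+l_0r_N$, the count $\xi([-R,R])$ is Poisson with mean
$$\frac1k\sum_l\#\{j:|x_j-x_i+(l-l_0)r_N|\le R\}.$$
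By Jensen's inequality and Lemma C.1, each moment of this count is bounded uniformly in $N$ and $k$. This gives both the moment condition and tightness.

Any weak limit point $Q'$ has $G_{Q'}=G_Q$ on $\mathcal F_\kappa$. By approximation the same holds for all $u\in C_c$ with $0\le u<\kappa$. Now let $u\in C_c$ with $0\le u<1$. The maps $w\mapsto G_Q(wu)$ and $w\mapsto G_{Q'}(wu)$ are analytic on the disc $|w-1|<1$, because $|1-wu(p)|\le1$ there. They agree on $(0,\kappa)$, and hence at $w=1$. By (F1), $Q'=Q$. So $R_{\nu_k}\Rightarrow Q$.

*Step 2: the bound on $\Delta$.* Suppose that $N^{1/3}\Delta(x)\to0$ along a subsequence. Then there are $r_N'$ with $|r_N'|\ge N^{-1/3}$ such that changing $t_1$ by $\pm r_N'$ changes $g_x(u,t)$ by $o(N^{-1/3})$, uniformly over probes. By symmetry the same holds for every coordinate of $t$.

Set $r_N=\lceil N^{1/3}\rceil r_N'$. The point $r_Nn$ is reached from $0$ in $\|n\|_1\lceil N^{1/3}\rceil$ such steps. Any fixed $u\in\mathcal F_\kappa$ and $k$ eventually define probes. So (B.2) holds, which contradicts the hypothesis on $Q$.

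*Step 3: positivity of $J$.* Suppose that $J(Q)=0$. By Lemma C.5, $Q$ is translation invariant. Fix $u\in\mathcal F_\kappa$, $t\in\mathbb R^k$ and $r\in\mathbb R$. Put $w=u(\cdot+t_1)/k$ and $v_q=(1-q)u_t+qu_{t+r\mathbf e_1}$ for $q\in[0,1]$. Then $v_1-v_0=w(\cdot+r)-w$, and
$$\frac d{dq}G_{Q_x}(v_q)=\frac1N\sum_{i\ne j}\{w(x_j-x_i)-w(x_j-x_i+r)\}\prod_{l\ne i,j}\{1-v_q(x_l-x_i)\}.$$
View this sum from unit $j$ instead of unit $i$. It equals $\mathbb E_{Q_x}\{\Psi_q(\xi)-\Psi_q(\xi-r)\}$, where
$$\Psi_q(\xi)=\sum_{p\in\xi}w(-p)\prod_{p'\in\xi\setminus p}\{1-v_q(p'-p)\}$$
and $\xi\setminus p$ removes one copy of $p$.

The function $\Psi_q$ is continuous and is bounded by the count in a fixed compact set. By Lemma C.1, the derivative is uniformly bounded and tends to $\mathbb E_Q\{\Psi_q(\xi)-\Psi_q(\xi-r)\}=0$. Integrating over $q$ gives $g_x(u,t+r\mathbf e_1)-g_x(u,t)\to0$. Moving one coordinate at a time yields (B.2) with $r_N=1$, again a contradiction. ∎

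### B.4 Proof of Theorem 3.3

Write $J_N=\hat J(x)$. For fixed $\psi$ in the span of the $\varphi_a$, (3.2) and Lemma C.1 give $\liminf_NJ_N\ge2\mathbb E_QD\psi-\mathbb E_Q\psi^2$. By the density of $\mathcal F$ and dominated convergence, this extends to all $\psi\in\mathcal C$. With Theorem 3.2 we obtain
$$\liminf_NJ_N\ge J(Q)>0.\tag{B.3}$$
Theorem 3.2 also gives $\Delta(x)\ge2N^{-3/8}$ for large $N$. By Lemmas C.3 and C.4, with probability tending to one, $\mathcal P$ contains both $\tau$ and $C_N$, and uniformly over $\tau_0\in\mathcal P$,
$$|s|<N^{-1/3},\qquad U=|T|,\qquad T(Z,y)=T(Z,x)+sN\kappa_NJ_N+O(N^{1/3+o(1)}).\tag{B.4}$$

Put $v_N=\sqrt{N\kappa_NJ_N}$. The scores $\psi_i(x)$ are bounded by $N^{o(1)}$, and their mean square is $\theta(x)^\top\Sigma(x)\theta(x)\le J_N$. Hence every subsequence has a further subsequence along which
$$T(Z,x)/v_N\xrightarrow{d}\mathcal N(0,\sigma^2)\quad\text{for some }\sigma\in[0,1].\tag{B.5}$$
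Indeed, choose it so that the variance converges to some $\sigma^2$. Use (F3) if $\sigma>0$ and Chebyshev's inequality if $\sigma=0$.

Now hold $y$ fixed and draw a fresh assignment $Z'$. By Lemma C.4 and (F3), $T(Z',y)-T(Z',x)$ has mean zero and variance at most $N^{1/3+o(1)}=o(v_N^2)$. So for each $\varepsilon>0$ and large $N$, uniformly over the relevant $y$,
$$\mathbb P\{|T(Z',y)|\ge(z_{\alpha/2}+2\varepsilon)v_N\}\le2-2\Phi(z_{\alpha/2}+\varepsilon)+o(1)<\alpha_N.$$
Every $\tau_0\in C_N$ therefore has $|T(Z,y)|<(z_{\alpha/2}+2\varepsilon)v_N$. By (B.4), the corresponding values of $s$ lie in an interval of length at most $2(z_{\alpha/2}+3\varepsilon)/v_N$. Since $s=N(\tau-\tau_0)$, the first claim follows from (B.3).

For the estimator, take $\tau_0=\tau^*$. Lemma C.4 gives $\hat J(y)=J_N\{1+O(N^{-1/3+o(1)})\}$. By (B.4),
$$N^{3/2}(\hat\tau-\tau)=\sqrt N\Big\{\frac{T(Z,y)}{N\kappa_N\hat J(y)}-s\Big\}=\frac{T(Z,x)/v_N}{\sqrt{\kappa_NJ_N}}+o_P(1).$$
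The second claim follows from (B.3) and (B.5). ∎

### B.5 Proof of Theorem 4.1

We begin with a reduction used for both lower bounds. Let
$$\rho(Q,Q')=\sum_a2^{-a}|\mathbb E_Q\varphi_a-\mathbb E_{Q'}\varphi_a|.$$
If two random configurations agree on $[-R,R]$ with probability at least $1-\varepsilon$, for an integer $R$, their laws are within $\varepsilon+2^{-R}$ in $\rho$.

Given constants $K_p$ that do not depend on $k$, call $(b,\tau)$ *$k$-close* if $b\in[-B_N,B_N]^N$, $|\tau|\le1/k$, and
$$\rho(Q_{Nb},Q)\le1/k,\qquad\mathbb E_{Q_{Nb}}\xi([-1,1])^p\le K_p\quad(p\le k).$$
By Lemma C.1 and (F1), a sequence of $k_N$-close pairs with $k_N\to\infty$ has local limit $Q$. It therefore suffices to find a suitable $k$-close pair for each fixed $k$ and all large $N$. We then let $k=k_N$ grow slowly.

Call a density $h$ an *$\varepsilon$-plateau* if $h\le1$, $\sqrt h\in C_c^1$, and $h=1$ on an interval of length $1-\varepsilon$.

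Now let $Q$ be of sampling type. Choose $K_p$ to exceed by one the moment bounds of a defining sequence. Fix $k$. Take $\nu$ from that sequence with $\rho(R_\nu,Q)\le1/(4k)$, translated so that its support lies in some $[0,\ell]$. Let $h$ be a $1/(4k)$-plateau, let $L>\ell+1$, and put $K=N/|\nu|$. Draw a population by setting
$$x_i=L\lfloor KV_i\rfloor+X_i,$$
where $V_i\sim h$ and $X_i\sim\nu/|\nu|$ are all independent. Call $\lfloor KV_i\rfloor$ the cell of unit $i$.

Given $V_i=v$, the values $X_j$ of the other units in the cell of $i$ converge in law to a Poisson process with intensity $h(v)\nu$. Two given units lie in different cells with probability tending to one, and the contents of their cells are asymptotically independent. All moments of the cell counts are bounded. By Chebyshev's inequality, the version of $Q_x$ computed within cells converges in probability to $\int R_{h(v)\nu}h(v)\,dv$. The convergence holds in $\rho$ and for each moment of $\xi([-1,1])$.

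This mixture is within $1/(4k)$ of $R_\nu$, and its count moments are at most those of $R_\nu$. Units in different cells are at least $L-\ell$ apart, and $\max_i|x_i|=O(N)$. So for large fixed $L$, the population $b=x/N$ meets the conditions for $k$-closeness with probability tending to one.

Put $r=\lceil3k\sqrt N/L\rceil$ and $\tau_j=jrL/N$ for $0\le j\le k$. Let $P_j$ be the law of the data under effect $\tau_j$, averaged over the population. Under $P_j$ a treated unit has
$$NY_i=L\lfloor K(V_i+jr/K)\rfloor+X_i.$$
By (F4),
$$\operatorname{TV}(P_j,P_0)\le\frac{kr}{2K}\sqrt{NI(h)}\longrightarrow\frac{3k^2|\nu|\sqrt{I(h)}}{2L}.$$
Choose $L$ so large that this limit is below $1/k$.

The events $\{|\tilde\tau_N-\tau_j|\le k/\sqrt N\}$ are disjoint. One of them has $P_0$-probability at most $1/k$, and hence $P_j$-probability at most $2/k$. So for large $N$ some $k$-close pair $(b,\tau_j)$ satisfies $\mathbb P(\sqrt N|\tilde\tau_N-\tau_j|\le k)\le3/k$. ∎

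### B.6 Proof of Theorem 4.2

We use the reduction in Appendix B.5 with $K_p=1+2\mathbb E_Q\xi([-3,3])^p$. This is finite by Lemma C.1. Fix $k$.

*Step 1: cutting an exchangeable block out of $Q$.* Let $h$ be an $\varepsilon$-plateau and $\chi=h(\cdot/L)$. Draw $V$ with density $\chi/L$ and, independently, $\xi\sim Q$. Keep each point $p$ of $\xi+V$ independently with probability $\chi(p)$. Let $\zeta$ consist of the kept points together with $V$, and let $n$ be its size.

Given $\zeta$, the point $V$ is uniform among its points. To see this, first replace $Q$ by $Q_x$ for a finite population $x$. The probability that the viewing unit is $i$, that $V-x_i\in dv$, and that $\zeta$ is formed by the set of units $A\ni i$, equals
$$\frac1{NL}\prod_{j\in A}\chi(x_j+v)\prod_{j\notin A}\{1-\chi(x_j+v)\}\,dv.$$
This does not depend on $i\in A$. Hence $\mathbb EF(V,\zeta)=\mathbb E\{n^{-1}\sum_{p\in\zeta}F(p,\zeta)\}$ for bounded continuous $F$. Since $\chi$ is continuous with compact support, the law of $(V,\zeta)$ depends weakly continuously on the law of $\xi$. The identity therefore passes to the local limit $Q$.

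List $V$ first and the other points of $\zeta$ in uniformly random order. Add independent noise $\sigma\omega_j$ to each point. Here $0<\sigma\le1$, and the $\omega_j$ have a fixed density $h_0$ on $[-1,1]$ with $\sqrt{h_0}\in C_c^1$. Call the resulting vector $X$. Given $n$, it has an exchangeable, compactly supported density $q_n$ on $\mathbb R^n$.

*Step 2: the information in a block.* The vector $X$ arises from $(V,\xi)$ through a Markov kernel. Applied to $(V+t,\xi-t)$, that kernel gives the law of $X+t\mathbf e_1$. The same law results from shifting $\omega_1$ by $t/\sigma$. By (F4) and Lemma C.5,
$$\sum_n\mathbb P(n)\big\|\sqrt{q_n}-\sqrt{q_n}(\cdot-t\mathbf e_1)\big\|_2^2\le\frac{t^2}4\min\Big\{J(Q)+\frac{I(h)}{L^2},\ \frac{I(h_0)}{\sigma^2}\Big\}.\tag{B.6}$$
So whenever $\mathbb P(n)>0$, the difference quotients of $\sqrt{q_n}$ in the first coordinate are bounded in $L^2$. By exchangeability, $\sqrt{q_n}$ has a weak gradient in $L^2$. Put $I_n=4\|\partial_1\sqrt{q_n}\|_2^2>0$. Letting $t\to0$ shows that $\sum_n\mathbb P(n)I_n$ is at most the minimum in (B.6).

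For fixed $R$ and large $L$, we have $\chi=1$ on $[V-R,V+R]$ with probability at least $1-2\varepsilon$. Choose in turn $\varepsilon$ small, $L$ large, $\sigma$ small and $n_0$ large with $\mathbb P(n\le n_0)\ge1/2$. Let $w_n$ be the law of the size conditioned to be at most $n_0$. We can arrange that:

- the law of $\xi_1(X)$ given $n\le n_0$ is within $1/(2k)$ of $Q$ in $\rho$;
- $J':=\sum_nw_nI_n$ satisfies $0<J'<\infty$ and $J'\le J(Q)+1/k$.

Since $\xi_1(X)([-1,1])\le\xi([-3,3])$, the conditional $p$th moment of this count is at most $K_p-1$.

*Step 3: the local experiment.* Build $x$ from $\lfloor Nw_n/n\rfloor$ independent blocks with density $q_n$, for each $n\le n_0$. Make the $O(1)$ remaining units singleton blocks with density $h_0$. Translate the blocks deterministically, so that their supports are separated by a large constant and $\max_i|x_i|=O(N)$.

For $\gamma\in\mathbb R$, set $\tau=\gamma N^{-3/2}$ and $Nb=x-\gamma\lambda N^{-1/2}\mathbf 1$. By exchangeability and the law of large numbers, $(b,\tau)$ is $k$-close with probability tending to one. The data are $Z$ and
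$$NY=x+\gamma N^{-1/2}(Z-\lambda\mathbf 1).$$

Given $Z$, the blocks are independent. A block of size $n$ with assignment pattern $z$ follows a location family in the direction $z-\lambda\mathbf 1$. As $\nabla\sqrt{q_n}\in L^2$, this family is differentiable in quadratic mean, with information $4\|(z-\lambda\mathbf 1)^\top\nabla\sqrt{q_n}\|_2^2$.

There are finitely many sizes and patterns. Among blocks of size $n$, the pattern frequencies converge in probability to those of independent Bernoulli$(\lambda)$ labels. Under those frequencies the average information is $\kappa nI_n$. Apply (F5) to each size and pattern. The law of $Z$ does not depend on $\gamma$, and the singletons contribute $o_P(1)$ to the log-likelihood ratio. Hence the experiment, averaged over $x$, is locally asymptotically normal with information
$$\sum_n\frac{w_n}n\,\kappa nI_n=\kappa J'.$$
By (F5), for all large $N$ some $k$-close pair satisfies
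$$\mathbb P(N^{3/2}|\tilde\tau_N-\tau|\le c)\le2\Phi(c\sqrt{\kappa J'})-1+1/k.$$
This proves the first claim. For the second, use $J'<\infty$ to choose $c=c(k)>0$ so that the right side is at most $2/k$. Then $c_N\le c(k)$ for large $N$. ∎

## C Some technical lemmas

Let $M(y)$ be the largest number of coordinates of $y$ in a closed interval of length one. Note that $M(x+sz)\le2M(x)$ for all $s$ and all $z\in\{0,1\}^N$.

**Lemma C.1.** *Under the moment condition in Assumption 1, $M(x)=N^{o(1)}$, and for all $p$ and $R$,*
$$\sup_N\sup_{t\in\mathbb R}\frac1N\sum_i\#\{j:|x_j-x_i-t|\le R\}^p<\infty.$$
*In particular, the laws $Q_x$ are tight, counts in bounded sets are uniformly integrable, and these counts have all moments under any limit.*

*Proof.* Let $n_c$ be the number of coordinates in $[c,c+1)$, for $c\in\mathbb Z$. For every $p$,
$$\sum_cn_c^{p+1}\le\sum_i\{1+\xi_i(x)([-1,1])\}^p=O(N).$$
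This gives the bound on $M(x)$. If $x_i\in[c,c+1)$, the count in the statement is at most $\sum_{|l|\le R+2}n_{c+\lfloor t\rfloor+l}$. Finally, Hölder's inequality gives $\sum_cn_cn_{c+l}^p\le\sum_cn_c^{p+1}$ for every integer $l$. ∎

**Lemma C.2.** *For all large $N$, every fixed $y$ with $M(y)\le N^{1/50}$ satisfies $\mathbb P\{S(Z,y)\ge N^{-2/5}\}\le N^{-2}$.*

*Proof.* Fix a probe and $e$. Changing $z_j$ affects the $j$th summand of $A_e$ and at most $2dkM(y)$ others. So it changes $A_e$ by at most $3d^2M(y)/(N\pi_0)$. By (F2), for large $N$,
$$\mathbb P\{|A_e-g_y|\ge N^{-2/5}/2\}\le\exp(-N^{1/10}).$$
Both $A_e$ and $g_y$ depend on $t_l$ only through the values $u(y_j-y_i+t_l)$. These all vanish unless $t_l$ lies in a union of at most $N^2$ intervals of length $2d$. Both functions are $O(Nd)$-Lipschitz in $\|t\|_\infty$.

For each coordinate, take a grid of mesh $N^{-2}$ on those intervals and one point outside them. Restricting $t$ to this grid changes the supremum by $O(d/N)$. The number of resulting probes and vectors $e$ is $\exp\{O(d^2)\}$. A union bound completes the proof. ∎

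**Lemma C.3.** *Under Assumption 1, for large $N$, we have $C_N\subseteq\mathcal P$ and $\mathbb P(\tau\in\mathcal P)\ge1-N^{-2}$. On the event $\{\tau\in\mathcal P\}$, every $\tau_0\in\mathcal P$ satisfies $|\Delta(y)-\Delta(x)|\le4N^{-2/5}$. If also $\Delta(x)>4N^{-2/5}$, it satisfies $|s|<N^{-1/3}$.*

*Proof.* By Lemma C.1, Lemma C.2 applies to every vector $x+sz$. Taking $s=0$ gives the probability bound. If $\tau_0\notin\mathcal P$, it gives $p_S\le N^{-2}\le\alpha/N$, so $\tau_0\notin C_N$.

If $\tau,\tau_0\in\mathcal P$, then (3.1) gives
$$|g_y(u,t)-g_x(u,t+se)|\le2N^{-2/5}$$
for all probes and all $e$. The case $e=0$ bounds $|\Delta(y)-\Delta(x)|$. Combining it with $e=\mathbf e_1$ gives $|g_x(u,t+s\mathbf e_1)-g_x(u,t)|\le4N^{-2/5}$ for all probes. The last claim follows from the definition of $\Delta$. ∎

**Lemma C.4.** *Under Assumption 1, $\max_i|\psi_i(x)|\le N^{o(1)}$. Uniformly over $|s|\le N^{-1/3}$, with $y=x+sZ$,*
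$$|\hat J(y)-\hat J(x)|+\max_i|\psi_i(y)-\psi_i(x)|\le N^{-1/3+o(1)}.$$
*With probability tending to one, uniformly over the same $s$,*
$$T(Z,y)=T(Z,x)+sN\kappa_N\hat J(x)+O(N^{1/3+o(1)}).$$

*Proof.* For $a\le d$ put
$$F_{ai}(s)=\varphi_a(\xi_i(x+sZ))=\exp\Big\{-\sum_{j\ne i}f_a\big(x_j-x_i+s(Z_j-Z_i)\big)\Big\}.$$
For $|s|\le1$ only $O(dM(x))=N^{o(1)}$ terms can be nonzero. So the first two derivatives of $F_{ai}$ are bounded by $N^{o(1)}$. Likewise, the entries of $\mu(y)$ and $\Sigma(y)$, and their derivatives in $s$, are bounded by $N^{o(1)}$. The inverse defining $\theta$ has norm at most $d$. Thus $|\theta(y)|\le N^{o(1)}$ and $|\theta(y)-\theta(x)|\le|s|N^{o(1)}$. This proves the first two assertions.

Let $V_a(s)=\sum_i(Z_i-\lambda_N)F_{ai}(s)$. Then
$$V_a'(0)=\sum_{i\ne j}(Z_i-\lambda_N)(Z_i-Z_j)F_{ai}(0)f_a'(x_j-x_i).$$
Under Bernoulli labels, $V_a(0)$ has mean zero and $V_a'(0)$ has mean $N\kappa_N\mu_a(x)$. Changing one label changes either by at most $N^{o(1)}$. By (F2), with probability tending to one, both are within $N^{3/5}$ of these means for all $a\le d$. On that event, Taylor's theorem gives
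$$V_a(s)=V_a(0)+sN\kappa_N\mu_a(x)+O(N^{1/3+o(1)}),\qquad|V_a(s)|\le N^{2/3+o(1)}.$$
Finally, $T(Z,y)=\theta(y)^\top V(s)$. Replacing $\theta(y)$ by $\theta(x)$ costs $O(N^{1/3+o(1)})$, and $\theta(x)^\top\mu(x)=\hat J(x)$. ∎

**Lemma C.5.** *Let $Q$ be a local limit with $J=J(Q)<\infty$, and let $Q^t$ be the law of $\xi-t$ for $\xi\sim Q$. Then $H^2(Q,Q^t)\le Jt^2/4$.*

*Proof.* By symmetry take $t>0$. Scaling $\psi$ in Definition 2 gives $|\mathbb ED\psi|\le\sqrt J\,\|\psi\|_{L^2(Q)}$. So there is $\beta\in L^2(Q)$ with $\mathbb E\beta^2\le J$ and $\mathbb ED\psi=\mathbb E\beta\psi$ on $\mathcal C$.

The class $\mathcal C$ is closed under translation and counts are integrable. Hence $\frac d{dr}\mathbb E\psi(\xi-r)=\mathbb E\{\beta(\xi)\psi(\xi-r)\}$. By (F1), with $\beta_v(\xi)=\beta(\xi+v)$,
$$Q^r=Q+\int_0^r\beta_vQ^v\,dv$$
as measures. All $Q^r$ with $0\le r\le t$ are therefore dominated by $Q+\int_0^tQ^v\,dv$. Their densities have jointly measurable versions $p_r$ satisfying $p_r=p_0+\int_0^r\beta_vp_v\,dv$.

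Differentiate $\sqrt{p_r+\varepsilon}$ in $r$, integrate, and let $\varepsilon\downarrow0$. This gives
$$|\sqrt{p_t}-\sqrt{p_0}|\le\frac12\int_0^t|\beta_r|\sqrt{p_r}\,dr.$$
Square both sides, apply Cauchy–Schwarz in $r$, and integrate over $\Gamma$. Since $\int\beta_r^2\,dQ^r\le J$, the result follows. ∎
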